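# A Sharp Bracketing Limit Theorem for Sparsely Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a bracketing central limit theorem for $n$ sparsely correlated observations with a common marginal distribution and symmetric neighbourhoods. The empirical process is normalised by a design effect $D$, which bounds the summed absolute covariances of every function of the data and may be far smaller than the neighbourhood size $M$. Suppose each observation is a function of a bounded number of independent variables, as in incomplete U-statistics and crossed experiments. Then the process indexed by a class with finite $L_2$ bracketing integral is asymptotically Gaussian if $\int_0^1\min\{n,MH_1(\epsilon)\}\,d\epsilon=o(\sqrt{nD})$, where $H_1$ is one plus the $L_1$ bracketing entropy. This condition is necessary in the worst case, for every prescribed entropy bound. For arbitrary sparse correlation we give a stronger sufficient condition, which is also necessary in the worst case when the entropy is of order $\epsilon^{-\gamma}$ with $3/2<\gamma<2$.

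## 1 INTRODUCTION

For independent data, a class of functions with a finite $L_2$ bracketing integral obeys a uniform central limit theorem (Ossiander, 1987). Much of the large-sample theory of non-smooth and semiparametric estimators rests on this fact (eg van der Vaart & Wellner, 1996). Uniform limit theorems are also known for mixing sequences (Doukhan et al., 1995), U-processes (Nolan & Pollard, 1988; Arcones & Giné, 1993) and exchangeable arrays (Davezies et al., 2021). Lumley (2005) gave one for sparsely correlated data, with incomplete U-statistics and incomplete crossed experiments as the main examples.

Lumley's normalisation is the one that would be right if all neighbouring observations were strongly correlated. When the correlations are weak his limit is zero, and the theorem does not describe the fluctuations of the process. We ask when a bracketing theorem holds on the scale of the actual variance.

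Let $X_1,\ldots,X_n$ be a row of a triangular array, with a common marginal distribution $P$ that does not depend on $n$. The data are *sparsely correlated* with *neighbourhoods* $\mathcal S_i\ni i$ if two sets of observations are independent whenever no index in one belongs to the neighbourhood of an index in the other. We require $j\in\mathcal S_i$ if and only if $i\in\mathcal S_j$. The *neighbourhood size* $M\le n$ is an upper bound for all $|\mathcal S_i|$.

The data have *order* $r$ if there are independent random elements $\xi_k$ such that each $X_i$ is a function of $\{\xi_k:k\in e(i)\}$ with $|e(i)|\le r$, and observations that share some $\xi_k$ are neighbours. Panel data have order 1. The terms of an incomplete U-statistic of degree $r$ have order $r$. A two-way crossed experiment with independent row, column and residual effects has order 3.

A *design effect* is a number $D\in[1,M]$ such that

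$$\sum_{i,j}\left|\operatorname{cov}\{f(X_i),f(X_j)\}\right|\le nD\,Pf^2\qquad\text{for all }f\in L_2(P).\tag{1·1}$$

The choice $D=M$ is always allowed. The covariances are non-negative for U-statistics with symmetric kernels, and for crossed experiments that apply one response function to effects identically distributed within each factor. The left side of (1·1) is then the variance of $\sum_i f(X_i)$. In the Gaussian additive random effects model with unit marginal variance, Mehler's expansion shows that we can take $D=\operatorname{var}(\sum_iX_i)/n$.

Both $M$ and $D$ may depend on $n$. We study

$$\mathbb G_nf=\frac1{\sqrt{nD}}\sum_{i=1}^n\{f(X_i)-Pf\}.$$

Call a class $\mathcal F$ of measurable functions *Donsker* if every subsequence of $\mathbb G_n$ has a further subsequence that converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process with uniformly $L_2(P)$-continuous paths. If the covariances of $\mathbb G_n$ converge, the whole sequence then converges. Write $H_p(\epsilon)=1+\log N_{[]}(\epsilon,\mathcal F,L_p(P))$.

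Our main result is that, for data of fixed order, a class with $\int_0^1\sqrt{H_2(\epsilon)}\,d\epsilon<\infty$ is Donsker provided

$$\int_0^1\min\{n,MH_1(\epsilon)\}\,d\epsilon=o\left(\sqrt{nD}\right).\tag{1·2}$$

Conversely, whenever a prescribed entropy bound violates (1·2), some class obeying that bound fails to be Donsker for some two-way crossed experiment with the given $M$ and $D$.

For classes of sets, (1·2) reduces to $M=o(\sqrt{nD})$, which in the worst case is needed even for a single set. For classes of functions there is a transition. If $D$ is bounded and $H_2(\epsilon)=O(\epsilon^{-\gamma})$, the exact worst-case requirement is

$$M=o(n^{1/2})\quad(\gamma<1),\qquad M=o(n^{1/2}/\log n)\quad(\gamma=1),\qquad M=o(n^{1-\gamma/2})\quad(1<\gamma<2).$$

Normal approximation on the scale of the actual variance has been studied extensively for a single sum. There are results for dependency graphs (Janson, 1988; Rinott, 1994; Janisch & Lehéricy, 2024), finitely dependent sequences (Janson, 2021), clustered and two-way data (Hansen & Lee, 2019; Menzel, 2021) and incomplete U-statistics (Miglioli & Awan, 2025). The process limits of Davezies et al. (2021), like Lumley's, are on the scale of strong correlation. We know of no earlier bracketing theorem for these designs on the scale (1·1).

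Our results have two limitations. First, for sparse correlation with no bound on the order we need a stronger condition than (1·2). It is equivalent to (1·2) for entropies of order $\epsilon^{-\gamma}$ with $3/2<\gamma<2$, but for smaller entropies we have not found the exact condition. Second, we apply (1·1) to brackets as well as to members of $\mathcal F$. The results therefore do not contain the theory of degenerate U-processes, where only the kernels in the class need have small variance.

Section 2 gives lower tail inequalities for non-negative summands, involving their means and covariances but no uniform bound. Section 3 shows that lower tails suffice for chaining with brackets. The central limit theorem is in section 4 and its converse in section 5.

## 2 LOWER TAIL INEQUALITIES FOR SPARSE CORRELATION

In this section $Y_i$ is a non-negative square-integrable function of $X_i$, with mean $\mu_i\le\mu$. Put $S=\sum_iY_i$ and

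$$L(t)=\log E\exp\{t(ES-S)\}.$$

The inequalities of Janson (1990, 1998) and Suen (1990) for indicator variables control the lower tail through

$$\beta=\sum_i\beta_i,\qquad\beta_i=\sum_{j\in\mathcal S_i}EY_iY_j .$$

This exceeds $\operatorname{var}S$ by $\sum_i\sum_{j\in\mathcal S_i}\mu_i\mu_j$, which can be as large as $nM\mu^2$ even for uncorrelated summands. We need to remove that excess.

For arbitrary sparse correlation we can move it into a cubic term. The proof combines the induction of the local lemma (Erdős & Lovász, 1975) with differentiation of the Laplace transform, as in Janson's arguments.

**Lemma 1** *For sparsely correlated data and $0\le t\le1/(4M\mu)$,*

$$L(t)\le3t^2\operatorname{var}S+5nM^2\mu^3t^3 .$$

**Proof:** For $U\subset I=\{1,\ldots,n\}$ let $S_U=\sum_{i\in U}Y_i$ and $\Lambda_U=Ee^{-tS_U}$. Put $x=tM\mu\le1/4$ and $\kappa=(1-2x)^{-1}\le2$.

We first show by induction on $|U|$ that $\Lambda_U\ge(1-2t\mu)\Lambda_{U\setminus\{i\}}$ for $i\in U$. Independence and the induction hypothesis give

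$$\Lambda_{U\setminus\{i\}}-\Lambda_U\le tE\left[Y_ie^{-tS_{U\setminus\mathcal S_i}}\right]=t\mu_i\Lambda_{U\setminus\mathcal S_i}\le t\mu(1-2t\mu)^{-M}\Lambda_{U\setminus\{i\}},$$

and $(1-2t\mu)^{-M}\le\kappa\le2$. In particular, deleting a neighbourhood from $U$ multiplies $\Lambda_U$ by a factor between 1 and $\kappa$.

Next, $e^{-tS_U}\ge(1-t\sum_{j\in\mathcal S_i}Y_j)e^{-tS_{U\setminus\mathcal S_i}}$, while

$$E\left[Y_iY_je^{-tS_{U\setminus\mathcal S_i}}\right]\le E[Y_iY_j]\,\Lambda_{U\setminus(\mathcal S_i\cup\mathcal S_j)}\le\kappa E[Y_iY_j]\,\Lambda_{U\setminus\mathcal S_i}.$$

Therefore

$$E\left[Y_ie^{-tS_U}\right]\ge(\mu_i-\kappa t\beta_i)\Lambda_{U\setminus\mathcal S_i}.\tag{2·1}$$

For $j\in U$ it follows that

$$\Lambda_{U\setminus\{j\}}-\Lambda_U\ge tE\left[Y_je^{-tS_U}\right]\ge t(\mu_j-\kappa t\beta_j)\Lambda_I,$$

the last step being trivial when its right side is negative. Deleting the members of $\mathcal S_i$ from $I$ one at a time, we get

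$$1+t\sum_{j\in\mathcal S_i}(\mu_j-\kappa t\beta_j)\le\frac{\Lambda_{I\setminus\mathcal S_i}}{\Lambda_I}\le\kappa .$$

Insert these bounds in (2·1) with $U=I$ and sum over $i$:

$$L'(t)=\sum_i\left(\mu_i-\frac{E[Y_ie^{-tS}]}{\Lambda_I}\right)\le\kappa^2t\beta-t\sum_i\sum_{j\in\mathcal S_i}\mu_i\mu_j+\kappa tx\beta=t\operatorname{var}S+(\kappa^2-1+\kappa x)t\beta .$$

Since $\kappa^2-1+\kappa x\le14x$ and $\beta\le\operatorname{var}S+nM\mu^2$, we have $L'(t)\le\frac92t\operatorname{var}S+14nM^2\mu^3t^2$. Integration gives the result. ∎

For data of fixed order the cubic term can be removed. We use the following case of Boucheron et al. (2003, Theorem 5).

**Lemma 2** *Let $Q\ge0$ be a bounded function of finitely many independent variables, and let $Q^{(k)}$ be its value when the $k$th variable is replaced by an independent copy. Write $E'$ for expectation over the copies. If $\sum_kE'(Q-Q^{(k)})_+^2\le\alpha Q$, then for $0<\theta<1/\alpha$*

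$$\log Ee^{\theta Q}\le\frac{\theta\,EQ}{1-\alpha\theta}.$$

Suppose first that the $\xi_k$ are divided into $r$ factors, with finite index sets $\mathcal K_1,\ldots,\mathcal K_r$. Let $\Omega_l$ be the disjoint union of the sample spaces of $\xi_k$, $k\in\mathcal K_l$. We call these spaces its *levels*. Let $\lambda_l$ be the sum of the laws of these $\xi_k$. For $J\subset\{1,\ldots,r\}$ write $\Omega_J$ and $\lambda_J$ for the products over $l\in J$.

An integrable kernel $g\ge0$ on $\Omega_1\times\cdots\times\Omega_r$ defines

$$S(g)=\sum_{k_1\in\mathcal K_1,\ldots,k_r\in\mathcal K_r}g(\xi_{k_1},\ldots,\xi_{k_r}),\qquad ES(g)=\int g .$$

Let $g_J$ be the function on $\Omega_J$ obtained by integrating out the other coordinates. A *centring* $c$ is a family of functions $c_J$ on $\Omega_J$, $J\ne\emptyset$, each constant on every product of levels. Let $\psi$ be Huber's function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise, and define

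$$\Psi(g,c)=\sum_{J\ne\emptyset}\int\psi(g_J-c_J)\,d\lambda_J .$$

The next lemma places no restriction on the size of $g$. This allows it to be applied conditionally in an induction.

**Lemma 3** *There are constants $\delta_r\in(0,1/4]$ and $A_r<\infty$, depending only on $r$, such that for every integrable $g\ge0$ and every centring with values in $[0,\delta_r]$,*

$$\log E\exp\{ES(g)-S(g)\}\le A_r\Psi(g,c).$$

**Proof:** For $r=0$ the sum is constant, and we take $A_0=1$ and $\delta_0=1/4$. Given the result for $r-1$, put

$$\delta=\delta_r=\min\{\delta_{r-1},\,2^{-r-5}/A_{r-1}\},$$

and write $\Psi=\Psi(g,c)$.

Assume to begin with that $g_J\le2\delta$ for every $J\neq\emptyset$. Then $\psi(g_J-c_J)=(g_J-c_J)^2/2$.

Condition on the $r$th factor. The sum becomes one with $r-1$ factors, kernel $g'=\sum_{k\in\mathcal K_r}g(\cdot,\xi_k)$, and mean $T=\sum_{k\in\mathcal K_r}g_{\{r\}}(\xi_k)$. Let $(\Omega,\lambda)$ be the disjoint union of the spaces $(\Omega_J,\lambda_J)$ for $\emptyset\ne J\subset\{1,\ldots,r-1\}$. Regard $c$ as a function on $\Omega$, and let $w_k$ be the function equal to $g_{J\cup\{r\}}(\cdot,\xi_k)$ on $\Omega_J$. Then $W=\sum_kw_k$ equals $g'_J$ on $\Omega_J$. Set

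$$Q=\int\psi(W-c)\,d\lambda .$$

The induction hypothesis and the Cauchy–Schwarz inequality give

$$\log Ee^{ES(g)-S(g)}\le\log Ee^{ET-T+A_{r-1}Q}\le\tfrac12\log Ee^{2(ET-T)}+\tfrac12\log Ee^{2A_{r-1}Q}.\tag{2·2}$$

The terms of $T$ are independent and lie in $[0,1/2]$. As $e^u\le1+u+u^2$ for $|u|\le1$,

$$\log Ee^{2(ET-T)}\le4\operatorname{var}T\le4\int(g_{\{r\}}-c_{\{r\}})^2d\lambda_r\le8\Psi .$$

On $\Omega_J$ we have $EW=g_J$. Because $c_{J\cup\{r\}}(\cdot,\xi_k)$ is not random, we also have $\operatorname{var}W\le\int(g_{J\cup\{r\}}-c_{J\cup\{r\}})^2d\lambda_r$ there. Hence

$$EQ\le\tfrac12\int\left\{(EW-c)^2+\operatorname{var}W\right\}d\lambda\le\Psi .$$

To apply Lemma 2, let $w_k'$ be an independent copy of $w_k$ and put $a=\psi'(W-c)$. Convexity gives $Q-Q^{(k)}\le\int|a|(w_k+w_k')\,d\lambda$. Also

$$\int w_k\,d\lambda=(2^{r-1}-1)\,g_{\{r\}}(\xi_k)\le2^r\delta ,$$

so by the Cauchy–Schwarz inequality

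$$\sum_kE'(Q-Q^{(k)})_+^2\le2^{r+1}\delta\int a^2(W+EW)\,d\lambda .$$

Now $W+EW\le|W-c|+1$, and $\psi'(u)^2(|u|+1)\le4\psi(u)$ for all $u$. The last display is therefore at most $2^{r+3}\delta Q$. With $\alpha=2^{r+3}\delta$ and $\theta=2A_{r-1}$ we have $\alpha\theta\le1/2$, so Lemma 2 gives $\log Ee^{2A_{r-1}Q}\le4A_{r-1}\Psi$. Thus (2·2) is at most $(4+2A_{r-1})\Psi$.

For general $g$ we truncate its marginal integrals, a device familiar from moment inequalities for U-statistics (Giné et al., 2000). Let

$$\tilde g=g\prod_{J\ne\emptyset}1\{g_J\le2\delta\},$$

so that $\tilde g_J\le2\delta$. Where $g_J>2\delta$, the difference $u=g_J-c_J$ satisfies $u\ge g_J/2>\delta$, and so $\psi(u)\ge\delta u/2\ge\delta g_J/4$. Consequently

$$\int(g-\tilde g)\le\sum_{J\ne\emptyset}\int g_J1\{g_J>2\delta\}\,d\lambda_J\le4\Psi/\delta .$$

Since $\psi$ is 1-Lipschitz, $\Psi(\tilde g,c)\le\Psi+2^r\int(g-\tilde g)$. Finally, $S(g)\ge S(\tilde g)$ implies

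$$ES(g)-S(g)\le\int(g-\tilde g)+ES(\tilde g)-S(\tilde g).$$

The lemma follows with $A_r=4/\delta+(4+2A_{r-1})(1+2^{r+2}/\delta)$. ∎

**Theorem 4** *There are positive constants $C_r$ and $t_r$, depending only on $r$, such that for data of order $r$ and $0\le t\le t_r/(M\mu)$,*

$$L(t)\le C_r\,t^2\sum_{i,j}|\operatorname{cov}(Y_i,Y_j)| .$$

**Proof:** Adding dummy variables, each used once, we may assume $|e(i)|=r$ for all $i$. As in standard decoupling arguments (de la Peña & Giné, 1999), assign each $\xi_k$ independently and uniformly to one of $r$ factors. Say that $i$ is *retained* if $e(i)$ meets every factor. This has probability $p=r!/r^r$.

The variable $t(ES-S)$ is the average over assignments of $(t/p)\sum_{i\text{ retained}}(\mu_i-Y_i)$. By Jensen's inequality it is enough to bound the exponential moment of the latter for each fixed assignment.

Write $(t/p)\sum_{i\text{ retained}}Y_i=S(g)$, collecting terms with the same $e(i)$. If $K$ consists of one index from each factor in $J$, then

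$$g_J(\xi_K)=\frac tp\,E\Big[\sum_{i\text{ retained},\ e(i)\supset K}Y_i\ \Big|\ \xi_K\Big].$$

Let $c_J$ equal $Eg_J(\xi_K)$ on the corresponding product of levels. The sum has at most $M$ terms, so $c_J\le tM\mu/p\le\delta_r$ if $t_r=p\delta_r$.

For fixed $J$, each retained $i$ belongs to exactly one $K$. Conditional expectation does not increase variance, so

$$\Psi(g,c)\le\tfrac12\sum_{J\neq\emptyset}\sum_K\operatorname{var}g_J(\xi_K)\le2^{r-1}(t/p)^2\sum_{i,j}|\operatorname{cov}(Y_i,Y_j)| .$$

Now apply Lemma 3. ∎

## 3 A MAXIMAL INEQUALITY

We treat the two kinds of data together by defining, for $h\ge1$,

$$R(h)=\begin{cases}\min\{n,Mh\}&\text{for data of order }r,\\ n^{1/3}\min\{n,Mh\}^{2/3}&\text{for arbitrary sparse correlation.}\end{cases}$$

Constants in $\lesssim$ depend only on $r$ in the first case and are universal in the second. Write $s=\sqrt{nD}$ and $Z_n=s\mathbb G_n$, and write $\|\cdot\|_p$ for the norm of $L_p(P)$. Note that $R(Ch)\le CR(h)$ for $C\ge1$.

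**Lemma 5** *Let $\mathcal G$ consist of at most $e^h$ non-negative functions, where $h\geq 1$, with $\|g\|_2\le a$ and $\|g\|_1\le b$. Then*

$$E\max_{g\in\mathcal G}(-Z_ng)_+\lesssim sa\sqrt h+bR(h).$$

**Proof:** Since $-Z_ng\le nb$, we may assume $Mh<n$. Take

$$t=\min\left\{\frac{\sqrt h}{sa},\ \frac{t_0h}{bR(h)}\right\},$$

with $t_0=t_r$ in the first case and $t_0=1/4$ in the second. Then $t\le t_0/(Mb)$, and in the second case also $nM^2b^3t^3\le h$. By (1·1) and Theorem 4 or Lemma 1, $\log Ee^{-tZ_ng}\lesssim h$ for each $g$. Jensen's inequality gives

$$t\,E\max_g(-Z_ng)_+\le\log\Big(1+\sum_gEe^{-tZ_ng}\Big)\lesssim h,$$

and we divide by $t$. ∎

The usual bracketing argument truncates the links of a chain so that Bernstein's inequality applies. We instead approach $f$ from above by a decreasing sequence of upper brackets, and from below by an increasing sequence of lower brackets. Every link then has a sign, and only lower tails are needed. One-sided bracketing is familiar for likelihood ratios (Wong & Shen, 1995), and we claim no novelty for this device in the independent case.

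Let $\mathcal F$ have an envelope $F\in L_2(P)$, and let $q^*\ge0$ be the least integer with $M2^{q^*}\ge n$.

**Lemma 6** *Suppose $H_2(a_q)\le2^q$ and $H_1(b_q)\le2^q$ for all $q\ge0$. For each $k\geq 0$ there is a partition of $\mathcal F$, not depending on $n$, into at most $\exp(2^{k+2})$ sets, and into one set if $k=0$. Each set lies in a bracket $[l,u]\subset[-F,F]$ with $\|u-l\|_2\le a_k$. If $k\le q^*$, there is a random variable $V\ge0$ such that*

$$Z_nl-V\le Z_nf\le Z_nu+V$$

*for every $f\in\mathcal F$ and its bracket $[l,u]$, and*

$$EV\lesssim s\sum_{q\ge k}2^{q/2}a_q+\sum_{q=0}^{q^*}b_qR(2^q).$$

**Proof:** For each $q$ fix minimal covers by $L_2$ brackets of size $a_q$ and by $L_1$ brackets of size $b_q$. Assign to each $f$ a bracket containing it from each cover. Let $[l_qf,u_qf]$ be the intersection of $[-F,F]$ with all the brackets assigned to $f$ at stages $0,\ldots,q$. There are at most $\exp(2^{q+2})$ possible assignments up to stage $q$, and only one at stage 0. Those up to stage $k$ define the partition.

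Since $f\le u_{q^*}f$ and $P(u_{q^*}f-f)\le b_{q^*}$,

$$Z_nf\le Z_nu_kf+\sum_{q=k}^{q^*-1}\left\{-Z_n(u_qf-u_{q+1}f)\right\}+nb_{q^*}.$$

In the same way,

$$Z_nf\ge Z_nl_kf-\sum_{q=k}^{q^*-1}\left\{-Z_n(l_{q+1}f-l_qf)\right\}-nb_{q^*}.$$

The functions $u_qf-u_{q+1}f$ and $l_{q+1}f-l_qf$ are non-negative, with $L_2$ norm at most $a_q$ and $L_1$ norm at most $b_q$. As $f$ varies they form a set $\mathcal G_q$ of at most $2\exp(2^{q+3})$ functions. Take

$$V=nb_{q^*}+\sum_{q=k}^{q^*-1}\max_{g\in\mathcal G_q}(-Z_ng)_+$$

and apply Lemma 5, noting that $R(2^{q^*})=n$. ∎

To convert the sums to integrals, let $\bar a_q=\inf\{\epsilon>0:H_2(\epsilon)\le2^q\}$, and define $\bar b_q$ in the same way from $H_1$. Then $\bar a_q\le2\|F\|_2$ and $\bar b_q\le2\|F\|_1$. Write $\bar a_q=\int_0^\infty 1\{\epsilon<\bar a_q\}\,d\epsilon$, and note that $\epsilon<\bar a_q$ implies $2^q<H_2(\epsilon)$. Summing a geometric series under the integral, and doing the same for $\bar b_q$, gives

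$$\sum_{q\ge0}2^{q/2}\bar a_q\lesssim\int_0^{2\|F\|_2}\sqrt{H_2(\epsilon)}\,d\epsilon,\qquad\sum_{q=0}^{q^*}\bar b_qR(2^q)\lesssim\int_0^{2\|F\|_1}R(H_1(\epsilon))\,d\epsilon .\tag{3·1}$$

The second bound uses $\sum_{q\le j}R(2^q)\lesssim R(2^j)$ for $j\le q^*$, which holds because $M2^{q^*}<2n$.

**Theorem 7** *For sparsely correlated data with marginal $P$ and design effect $D$, and a class with envelope $F\in L_2(P)$,*

$$E^*\|\mathbb G_n\|_{\mathcal F}\lesssim\int_0^{2\|F\|_2}\sqrt{H_2(\epsilon)}\,d\epsilon+\frac1{\sqrt{nD}}\int_0^{2\|F\|_1}R(H_1(\epsilon))\,d\epsilon ,$$

*where $E^*$ is outer expectation.*

**Proof:** Use Lemma 6 with $k=0$, $a_q=\bar a_q+\eta4^{-q}$ and $b_q=\bar b_q+\eta4^{-q}$. Then $|Z_nf|\le|Z_nl|+|Z_nu|+V$ for all $f$. By (1·1), the first two terms each have expectation at most $s\|F\|_2$. Since $H_2\ge1$, the first integral absorbs them. Apply (3·1) and let $\eta\to0$. ∎

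## 4 CENTRAL LIMIT THEOREM

We first deal with a single function. For data of fixed order we use a martingale argument, as Janson (2021) does for finitely dependent sequences.

**Lemma 8** *Suppose $R(1)=o(s)$ and $f\in L_2(P)$. Along any subsequence on which $\operatorname{var}\mathbb G_nf\to v$, the variable $\mathbb G_nf$ converges in distribution to $N(0,v)$.*

**Proof:** By (1·1), $E\{\mathbb G_n(f-g)\}^2\le\|f-g\|_2^2$ for all $n$. Approximation and a diagonal argument therefore reduce the result to bounded $f$. We may assume $|f|\le1$ and $v>0$.

For arbitrary sparse correlation, the Kolmogorov distance between the standardised sum and the standard Normal law is at most a constant times $nM^2/(\operatorname{var}Z_nf)^{3/2}$ (Rinott, 1994; Janisch & Lehéricy, 2024, Theorem 2.1). This tends to zero because $nM^2=R(1)^3$.

For data of order $r$ we have $M=R(1)=o(s)$. Reveal the $\xi_k$ in turn and let $d_k$ be the martingale differences of $Z_nf$. Each $d_k$ is a sum over those $i$ with $k\in e(i)$. The $i$th term is bounded by 2 and depends only on the variables indexed by $e(i)$. In particular $|d_k|\le2M$.

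Let $N_{jk}$ count the $i$ with $j,k\in e(i)$, so that $\sum_kN_{jk}\le rM$. Replacing $\xi_j$ by an independent copy changes $d_k$ into a variable $d_k^{(j)}$ with the same law, and $|d_k-d_k^{(j)}|\le4N_{jk}$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{var}\sum_kd_k^2\le\frac12\sum_jE\Big(4\sum_kN_{jk}\big|d_k+d_k^{(j)}\big|\Big)^2\le32rM\sum_{j,k}N_{jk}Ed_k^2\le32r^2M^2s^2 .$$

Thus $\sum_kd_k^2/s^2\to v$ in probability, while $\max_k|d_k|/s\le 2M/s\to0$. These two conditions imply the result by the martingale central limit theorem (McLeish, 1974, Theorem 2.3). ∎

**Theorem 9** *Let the data be sparsely correlated with common marginal $P$, neighbourhood size $M$ and design effect $D$. Suppose $\int_0^1\sqrt{H_2(\epsilon)}\,d\epsilon<\infty$. Then $\mathcal F$ is Donsker if either*

*(a) the data have order $r$, not depending on $n$, and*

$$\int_0^1\min\{n,MH_1(\epsilon)\}\,d\epsilon=o\left(\sqrt{nD}\right);$$

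*(b) or, with no assumption on the order,*

$$n^{1/3}\int_0^1\min\{n,MH_1(\epsilon)\}^{2/3}\,d\epsilon=o\left(\sqrt{nD}\right).$$

**Proof:** Finitely many $L_2$ brackets cover $\mathcal F$, so it has a square-integrable envelope. In both cases the assumption is $\int_0^1R(H_1(\epsilon))\,d\epsilon=o(s)$. By monotonicity the same holds with any fixed upper limit of integration. Since $H_1\ge1$, we have $M\le R(1)=o(s)$. As $s^2\le nM$, this gives $n/M\to\infty$, and so $q^*\to\infty$.

Fix $k$ and apply Lemma 6 with $a_q=\bar a_q+4^{-q}$ and $b_q=\bar b_q+4^{-q}$. By (3·1) and $R(2^q)\le2^qR(1)$,

$$\sum_{q\geq 0}2^{q/2}a_q<\infty,\qquad\sum_{q=0}^{q^*}b_qR(2^q)=o(s).$$

If $f$ and $g$ lie in the same set $\mathcal F_j$ of the partition, with bracket $[l_j,u_j]$, then

$$|\mathbb G_n(f-g)|\le\mathbb G_n(u_j-l_j)+2V/s .$$

The functions $u_j-l_j$ form a fixed finite family. By Lemma 8, every subsequential limit of the vector $(\mathbb G_n(u_j-l_j))_j$ has centred Normal coordinates with variances at most $a_k^2$. The expected maximum of the positive parts of at most $\exp(2^{k+2})$ such variables is $\lesssim2^{k/2}a_k$. Bounded second moments give uniform integrability, so

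$$\limsup_{n\to\infty}E^*\max_j\sup_{f,g\in\mathcal F_j}|\mathbb G_n(f-g)|\lesssim\sum_{q\ge k}2^{q/2}a_q .$$

The right side tends to zero as $k\to\infty$. Hence $\mathbb G_n$ is asymptotically tight (van der Vaart & Wellner, 1996, Theorem 1.5.6).

By (1·1) the covariance forms of $\mathbb G_n$ are uniformly bounded on $L_2(P)$, and $\mathcal F$ is totally bounded in $L_2(P)$. Every subsequence therefore has a further subsequence along which the covariances converge on $\mathcal F\times\mathcal F$. Along it, Lemma 8 and the Cramér–Wold device give Gaussian finite-dimensional limits, so $\mathbb G_n$ converges to a tight Gaussian process. Such a process has paths that are uniformly continuous in its standard deviation semimetric (van der Vaart & Wellner, 1996, Example 1.5.10). That semimetric is dominated by the $L_2(P)$ distance. ∎

When $D=M$ and $n/M\to\infty$, condition (b) holds automatically. Indeed, $R(H_1(\epsilon))/s$ is at most $\sqrt{H_2(\epsilon)}$ and tends to zero for each $\epsilon$. For symmetric neighbourhoods this recovers Theorem 5 of Lumley (2005), without its assumption of $2+\delta$ moments.

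For a class of sets, an $L_2$ bracket $[l,u]$ of size $\epsilon$ can be replaced by $[1\{l>0\},1\{u\ge1\}]$, which has $L_1$ size at most $\epsilon^2$. Since $\epsilon\sqrt{H_2(\epsilon)}\le\int_0^1\sqrt{H_2}$,

$$\int_0^1H_1(\epsilon)\,d\epsilon\le\int_0^12\epsilon H_2(\epsilon)\,d\epsilon\le2\left(\int_0^1\sqrt{H_2(\epsilon)}\,d\epsilon\right)^2<\infty .$$

Condition (a) then becomes $M=o(s)$. Condition (b) becomes $nM^2=o(s^3)$, which is the condition that Rinott's bound imposes on a single bounded sum.

If $H_1(\epsilon)$ is of order $\epsilon^{-\gamma}$, the integral in (a) is of order $M$ for $\gamma<1$, of order $M\log(en/M)$ for $\gamma=1$, and of order $n(M/n)^{1/\gamma}$ for $\gamma>1$. The left side of (b) is also of order $n(M/n)^{1/\gamma}$ when $\gamma>3/2$.

Part (a) also holds for $k$-dependent sequences, with $M=2k+1$. The odd and even blocks of length $k$ each form data of order 1, so Theorem 4 extends by the Cauchy–Schwarz inequality. The bounded case of Lemma 8 follows from Janson (2021, Theorem 1.4), whose Lindeberg condition holds trivially for bounded summands when the standard deviation of the sum is of larger order than $k$.

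## 5 NECESSITY OF THE ENTROPY CONDITION

Let $H:(0,1]\to[1,\infty)$ be non-increasing, with $\int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty$. By Theorem 9, the condition

$$\int_0^1\min\{n,MH(\epsilon)\}\,d\epsilon=o\left(\sqrt{nD}\right)\tag{5·1}$$

makes every class with $\log N_{[]}(\epsilon,\mathcal F,L_2(P))\le H(\epsilon)$ Donsker for all data of fixed order with parameters $M$ and $D$. We now show that no weaker condition does so, even at order 2.

**Theorem 10** *Let $H$ be as above, and let $1\le D\le M\le n$ be sequences for which (5·1) fails. Then there are a distribution $P$, a uniformly bounded class $\mathcal F$ with $\log N_{[]}(\epsilon,\mathcal F,L_2(P))\le H(\epsilon)$ for $0<\epsilon\le1$, and data of order 2 with marginal $P$, neighbourhood size $M$ and design effect $D$, such that $\mathcal F$ is not Donsker.*

**Proof:** Let $P$ be fair coin tossing on $\{0,1\}^{\mathbb N}$, and write $\oplus$ for coordinatewise addition modulo 2. For a finite non-empty $A\subset\mathbb N$ let $w_A(x)=\prod_{j\in A}(-1)^{x_j}$.

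Put $d=\lfloor D\rfloor$, and let $\ell\ge1$ be the largest integer with $d(2\ell-1)\le M$ and $d\ell^2\le n$. Put $B=\lfloor n/(d\ell^2)\rfloor$. Maximality of $\ell$ gives $3d\ell>M$ or $4d\ell^2>n$. Using $d\ge D/2$ and $B\geq 1$, we obtain

$$\tfrac13\min\{M,s\}\le d\ell\le s,\qquad Bd\ell^2\ge n/2 .\tag{5·2}$$

Take $B$ independent $\ell\times\ell$ tables. In each, the entry in row $j$ and column $k$ is $\xi_j\oplus\eta_k$, where the row and column effects are independent with law $P$. Record each entry $d$ times, and make up the sample size with independent observations from $P$. The data have order 2 and neighbourhood size at most $M$. Distinct entries are pairwise independent, so (1·1) holds.

A table contributes $dTT'$ to $Z_nw_A$, where $T$ and $T'$ are independent sums of $\ell$ fair signs.

Suppose first that $M/s$ does not tend to zero, and take $\mathcal F=\{w_{\{1\}}\}$. Then $\mathbb G_nw_{\{1\}}$ is the sum of $(d\ell/s)(TT'/\ell)$ and an independent centred remainder of variance at most 1. By (5·2) there is a subsequence on which $d\ell/s$ has a positive limit, $\ell$ is constant or tends to infinity, and the remainder converges in law. The limit of the first term is either bounded and non-degenerate or a multiple of a product of independent Normal variables. Neither is Normal, so by Cramér's decomposition theorem the limit of the sum is not Normal.

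From now on suppose $M=o(s)$, and take $n$ large enough that $M\le s$. Let $\mathcal W_h$ consist of the zero function and the $w_A$ with $\emptyset\ne A\subset\{1,\ldots,h\}$. We claim that for every integer $h\ge1$

$$\Pr\left(\max_{w\in\mathcal W_h}Z_nw\ge\frac{\min\{n,Mh\}}{192}\right)\ge2^{-10}.\tag{5·3}$$

By the Paley–Zygmund inequality, a sum of $j$ fair signs is at least $\sqrt j/2$ with probability at least $3/32>2^{-4}$. For $1\le k\le\ell$, split $\ell$ signs into $k$ groups of size at least $\ell/(2k)$. This gives $\Pr(T\ge\sqrt{\ell k/8})\ge2^{-4k}$, and so $\Pr(TT'\ge\ell k/8)\ge2^{-8k}$.

Now take $k=\min\{\lceil h/8\rceil,B\ell\}$ and divide it among the tables, with at most $\ell$ for each. The unused tables and the extra observations contribute an independent symmetric variable. Hence

$$\Pr(Z_nw_A\ge d\ell k/8)\ge2^{-8k-1}\ge2^{-h-8},$$

and $d\ell k/8\ge\min\{n,Mh\}/192$ by (5·2).

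For $A\ne A'$ the signs $w_A(\xi)$ and $w_{A'}(\xi)$ are independent when $\xi$ has law $P$. The $2^h-1$ variables $Z_nw_A$ are therefore pairwise independent. The number $N$ of them that reach $d\ell k/8$ satisfies $EN\ge2^{-9}$ and $EN^2\le EN+(EN)^2$. Thus $\Pr(N\ge1)\ge EN/(1+EN)\ge2^{-10}$, which proves (5·3).

Define integers $h_q\ge0$ by $h_1+\cdots+h_q=\lfloor H(2^{1-q})\rfloor$, and let

$$\mathcal F=\Big\{\sum_{q\ge1}2^{-q-1}f_q:\ f_q\in\mathcal W_{h_q}\Big\}.$$

Fixing $f_1,\ldots,f_q$ determines a bracket of uniform width $2^{-q}$. For $2^{-q}<\epsilon\le2^{1-q}$ the bracketing number is therefore at most $2^{h_1+\cdots+h_q}\le e^{H(\epsilon)}$.

Put $\alpha_q=2^{-q}\min\{n,Mh_q\}$. Since $H\le2\lfloor H\rfloor$ and $x\mapsto\min\{n,Mx\}$ is subadditive,

$$\int_0^1\min\{n,MH(\epsilon)\}\,d\epsilon\le\sum_{j\ge1}2^{1-j}\sum_{q\le j+1}\min\{n,Mh_q\}\le8\sum_{q\geq 1}\alpha_q .$$

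For each fixed $q$ we have $\alpha_q=O(M)=o(s)$. As (5·1) fails, there are $c>0$ and a subsequence along which, for every fixed $j$, eventually $\sum_{q>j}\alpha_q\ge cs$.

Let $\mathcal F^j$ be the subclass with $f_1=\cdots=f_j=0$. Then

$$\sup_{f\in\mathcal F^j}Z_nf=\sum_{q>j}2^{-q-1}\max_{w\in\mathcal W_{h_q}}Z_nw\ge\frac1{384}\sum_{q>j}\alpha_q1_{E_q},$$

where $\Pr(E_q)\ge2^{-10}$ by (5·3). The last sum is at most $\sum_{q>j}\alpha_q$ and has mean at least $2^{-10}\sum_{q>j}\alpha_q$. It therefore reaches $2^{-11}\sum_{q>j}\alpha_q$ with probability at least $2^{-11}$. So there is $c'>0$ such that, along the subsequence and for every $j$,

$$\liminf_n\Pr\Big(\sup_{f\in\mathcal F^j}\mathbb G_nf\ge c'\Big)\ge2^{-11}.$$

Every member of $\mathcal F^j$ is uniformly within $2^{-j}$ of $0\in\mathcal F$. By the portmanteau theorem, no further subsequence can converge to a process with uniformly $L_2(P)$-continuous paths. ∎

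When $D=1$ the observations in this construction are pairwise independent. If also $M=o(\sqrt n)$, the finite-dimensional distributions of $\mathbb G_n$ converge to those of the ordinary Brownian bridge by Lemma 8, and the class is Donsker for independent data by Ossiander's theorem. The failure is then one of equicontinuity alone.
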